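# Information limits and optimal designs for the Luria-Delbrück experiment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fluctuation experiment, the mutation probability has to be estimated together with the relative fitness $\rho$ of normal cells. We determine the precision that can be reached by increasing the expected number $\alpha$ of mutations per culture. Exact equivalents are given for the information carried by one culture. Its order is $(\log\alpha)^{-2}$ for $\rho<1$, constant for $\rho=1$, $(\log\alpha)^2$ for $1<\rho\le2$, and constant again for $\rho>2$. The optimal choice of culture sizes is then solved asymptotically: the information per culture can be made arbitrarily large if and only if $1\le\rho\le2$. For neutral mutations this requires unequal sizes, and it is optimal to give $\alpha^{\sqrt2-1}$ expected mutations to a proportion $(2+\sqrt2)/4$ of the cultures and $\alpha$ to the others. For cultures of equal size, generating function estimators are constructed whose efficiency is arbitrarily close to one, uniformly in $\alpha$. The results allow for non-exponential lifetimes, cell deaths and partial plating.

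## 1. Introduction

Since Luria and Delbrück (1943), mutation probabilities have been measured by growing parallel cultures and counting the mutants in each. The distribution of the counts goes back to Lea and Coulson (1949). Hamon and Ycart (2012) obtained it from branching process theory, as a Poisson sum of clones that have developed for exponential times. The same description accommodates general lifetimes, cell deaths and partial plating: see Angerer (2010), Ycart (2013, 2014) and Mazoyer et al. (2017). The model considered here is the following:

- the number of mutations is Poisson with mean $\alpha$, the product of the mutation probability $p$ by a known number of divisions;
- each mutation starts a clone, which develops for an exponential time with parameter $\rho$;
- a mutant cell has lifetime distribution $F$, after which it dies with probability $\delta<1/2$ and otherwise splits in two;
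- the time unit is such that the growth rate of mutants is $1$;
- each mutant alive at the end is counted with probability $\zeta\in(0,1]$;
- all these variables and events are independent.

We assume that $F,\delta,\zeta$ are known, and that $F$ has a bounded hazard rate. This covers the log-normal and inverse Gaussian distributions, and Gamma distributions with shape at least $1$. If $Z_t$ is the number of cells counted in a clone with developing time $t$, the mutant count $X$ has generating function
$$
g_{\alpha,\rho}(z)=\exp\big(\alpha(h_\rho(z)-1)\big),\qquad h_\rho(z)=\int_0^\infty \mathbb E[z^{Z_t}]\,\rho e^{-\rho t}\,dt. \tag{1.1}
$$
The classical LD$(\alpha,\rho)$ corresponds to $F$ exponential, $\delta=0$ and $\zeta=1$.

Hamon and Ycart (2012) stressed that $\alpha$ and $\rho$ must be estimated jointly, and that inference should not be restricted to small $\alpha$. They stated without proof that larger cultures improve the estimate of $p$ only when $\rho>1$. They found by simulation that Generating Function (GF) estimators are nearly efficient for moderate $\alpha$, and left very large $\alpha$ open. Three questions arise. How precisely can $p$ be estimated from large cultures? Which sizes should be grown? Which estimator reaches that precision?

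Our first objective is to compute the information. Let $1/J(\alpha,\rho)$ be the upper left entry of the inverse Fisher matrix of one count, in the parameters $(\log\alpha,\rho)$. With $n$ cultures, the best relative error on $p$ is $(nJ)^{-1/2}$.

Two sets of constants are needed. For $i=1,2$ and $\rho>i$, put
$$
m_i(\rho)=\int_0^\infty \mathbb E[Z_t^i]\,\rho e^{-\rho t}\,dt,\qquad \beta_i=-m_i'(\rho)/m_i(\rho). \tag{1.2}
$$
We shall see that $0<\beta_1<\beta_2$. For the LD$(\alpha,\rho)$, $\beta_1=1/(\rho(\rho-1))$ and $\beta_2-\beta_1=2/(\rho(\rho-2))$.

Next, let $S_\kappa$ be the stable variable such that $\log\mathbb E[e^{-wS_\kappa}]$ equals $-w^\kappa$ if $0<\kappa<1$, $w\log w$ if $\kappa=1$, and $w^\kappa$ if $1<\kappa\le2$. Consider the family, indexed by $(u,v)$, of the distributions of
$$
e^uS_{\kappa+v}\quad(\kappa<1),\qquad\qquad u+e^vS_\kappa\quad(1\le\kappa\le2). \tag{1.3}
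$$
Denote by $(i_{jl})$ its Fisher matrix at $(0,0)$, and put $K_\kappa=i_{22}-i_{12}^2/i_{11}\in(0,\infty)$. For instance $K_2=2$.

**Theorem 1.1.** *As $L=\log\alpha$ tends to infinity,*
$$
J(\alpha,\rho)\sim\begin{cases}
\rho^2K_\rho\,L^{-2}&\text{if }0<\rho<1,\\
K_1&\text{if }\rho=1,\\
K_\rho\,L^2/(\rho^4\beta_1^2)&\text{if }1<\rho<2,\\
L^2/(32\beta_1^2)&\text{if }\rho=2,\\
(\beta_2-\beta_1)^2/(2\beta_1^2)&\text{if }\rho>2.
\end{cases}
$$
*Near neutrality, for any fixed $y\ne0$,*
$$
\lim_{\alpha\to\infty}J\Big(\alpha,1+\frac yL\Big)=K_1\left(\frac{ye^y-e^y+1}{e^y-1-y}\right)^2 .
$$

Thus very large cultures become useless when the mutation is beneficial. When it is deleterious, the gain is only logarithmic, and it is bounded as soon as mutants grow less than half as fast as normal cells. The five regimes can be explained in three points, made precise in sections 2 and 3.

1. The logarithm of the intensity of clones is an affine function of their developing time $t$. An error on $\log\alpha$ is an error on this function at $t=1/\rho$.
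2. The counts determine that function at two times $t_1<t_2$. The first is the mean developing time of the clones responsible for the location of the sample, the second that of the clones responsible for its dispersion. Estimating $\alpha$ amounts to extrapolating from $t_1$ and $t_2$ back to $1/\rho$.
3. Let $e^T$ be the dispersion. Then $t_i$ is close to $T$, close to $T/2$, or bounded, according to whether $\rho<i$, $\rho=i$ or $\rho>i$.

Our second objective is to optimize the experiment. Suppose that cultures of different known sizes may be grown, with expected numbers of mutations $\alpha'\le\alpha$. A design is a probability measure $\omega$ on $(0,\alpha]$. Let $I_{\alpha'}(b)$ be the Fisher information on $\log p$ of one culture, along a curve on which $d\rho=b\,d\log p$. When $\rho$ is unknown, the largest information per culture on $\log p$ is
$$
J^*(\alpha,\rho)=\sup_\omega\ \min_{b\in\mathbb R}\int I_{\alpha'}(b)\,d\omega(\alpha').
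$$

**Theorem 1.2.** *As $L=\log\alpha$ tends to infinity,*
$$
J^*(\alpha,\rho)\sim\begin{cases}
\sup_{\alpha'>0}I_{\alpha'}(0)<\infty&\text{if }0<\rho<1,\\[2pt]
\tfrac14(\sqrt2-1)^2\,i_{11}\,L^2&\text{if }\rho=1,\\[2pt]
(i_{22}/K_\rho)\,J(\alpha,\rho)&\text{if }1<\rho\le2,\\[2pt]
\sup_{\alpha'>0}I_{\alpha'}(1/\beta_1)<\infty&\text{if }\rho>2,
\end{cases}
$$
*where $(i_{jl})$ is taken at $\kappa=\rho$. For $\rho=1$, the equivalent is attained by the design with weight $(2+\sqrt2)/4$ at $\alpha^{\sqrt2-1}$ and weight $(2-\sqrt2)/4$ at $\alpha$.*

Outside $1\le\rho\le2$, no choice of sizes can replace a large number of cultures. In the neutral case, the customary design with identical cultures is worse than the optimal one by an unbounded factor.

Our third objective is to reach the bound $1/(nJ)$ without computing a likelihood. Theorem 4.1 does so with GF estimators tuned to the dispersion of the sample. It assumes no relation between $n$ and $\alpha$, and it is uniform across the transitions at $\rho=1$ and $\rho=2$. Tuning by a quantile, as proposed by Hamon and Ycart (2012), has an efficiency that tends to zero for $1\le\rho<2$ (Proposition 4.3).

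Stable limits of mutant counts are known from Mandelbrot (1974), Möhle (2005), and Kessler and Levine (2015). They do not give the information, since the scores have to be controlled in the tails and the Fisher matrix becomes singular. To our knowledge, precision and design in fluctuation analysis have been treated only numerically, and mostly with $\rho$ known: see Stewart (1994), Zheng (2005) and Foster (2006).

The closest statistical work is that of Duval and Hoffmann (2011). They estimate the intensity of a compound Poisson process with jumps $\pm1$ efficiently at all scales; their lower bound for large intensities requires a growth condition. Logarithmic factors and singular Fisher matrices also appear for Lévy processes observed at high frequency (Aït-Sahalia and Jacod, 2008; Brouste and Masuda, 2018). Bobkov, Chistyakov and Götze (2014) proved convergence in Fisher information for a location parameter, for densities converging to stable laws that are not totally skewed. We borrow their idea of distributing derivatives over convolution factors. That sufficiently many values of an empirical transform are nearly efficient at a fixed parameter is due to Feuerverger and McDunnough (1981).

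Section 2 collects the properties of clones and locates $t_1$ and $t_2$. Theorem 1.1 is proved in section 3. Section 4 deals with estimators. Section 5 proves Theorem 1.2, and shows that large cultures can be strongly diluted without loss. The main estimate on scores is proved in the appendix.

## 2. Bellman-Harris processes

From now on, $\rho$ belongs to a compact interval $\mathcal R'\subset(0,\infty)$ whose interior contains another compact interval $\mathcal R$. Both are arbitrary. The positive constants $c,C$ may change from line to line, but do not depend on $\alpha$, $\rho$, or the scale $s$ introduced below. The symbol $\asymp$ means equality up to such constants. Let $p_j$ be the coefficient of $z^j$ in $h_\rho(z)$.

**Lemma 2.1.**

(a) *The variables $W_t=e^{-t}Z_t$ converge in distribution to some $W$. The family $(W_t^2)_{t\ge0}$ is uniformly integrable, and $\mathbb P(W_t\ge c)\ge c$ for all $t$.*

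(b) *For all $j\ge1$, $p_j\ge cj^{-1-\rho}$.*

(c) *$\beta_1>0$ for $\rho>1$, and $\beta_2>\beta_1$ for $\rho>2$.*

(d) *If $F$ is exponential and $0<z<1$, then $\mathbb E[(1-z^{Z_t})^2]/\mathbb E[1-z^{Z_t}]$ increases strictly with $t$.*

*Proof.* Let $N_t$ be the number of living cells, and $H(t)$ the expected number of cells whose life has ended by time $t$. Then $M(t)=\mathbb E N_t=1+(1-2\delta)H(t)\ge1$.

(a) The offspring number is bounded and $F$ is non-lattice, so $e^{-t}N_t$ converges in mean square to a limit with positive mean (Harris, 1963, chap. VI, Theorems 17.1 and 19.1). On bounded time intervals, $N_t$ is dominated by a Yule process. Since $Z_t$ is a binomial thinning of $N_t$, the claims follow, the last one by the Paley-Zygmund inequality.

(b) Let $\tau$ be an independent exponential time with parameter $\rho$. The process $N$ moves by steps $\pm1$, and leaves state $j$ at rate at most $Cj$. If $N_\tau\ge j$, it has visited $j$ before $\tau$. Therefore, by (a),
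$$
\mathbb P(N_\tau=j)\ge\frac{\rho}{\rho+Cj}\,\mathbb P(N_\tau\ge j)\ge cj^{-1-\rho}.
$$
Hence $p_j\ge c\sum_{m\ge j}m^{-1-\rho}\binom mj\zeta^{j+1}(1-\zeta)^{m-j}$. The weights multiplying $m^{-1-\rho}$ form a probability distribution with mean $(j+1)/\zeta-1$. Jensen's inequality concludes.

(c) Sorting pairs of cells by their last common ancestor gives
$$
\mathbb E[N_t(N_t-1)]=2(1-\delta)\int_0^tM(t-u)^2\,dH(u).
$$
With $\hat H=\int e^{-\rho u}\,dH(u)$, it follows that
$$
m_1=\zeta\big(1+(1-2\delta)\hat H\big),\qquad \frac{m_2}{m_1}=1+\frac{2\zeta(1-\delta)\hat H}{1+(1-2\delta)\hat H}\,\mathbb E[M(\tau)^2].
$$
Both have a negative derivative in $\rho$, because $M$ is nondecreasing.

(d) For a linear birth and death process, $\mathbb E[1-z^{Z_t}]=\zeta e^t(1-z)/(1+\gamma_t(1-z))$, where $\gamma_t$ is a positive multiple of $e^t-1$. The ratio equals
$$
2-(1+z)\frac{1+\gamma_t(1-z)}{1+\gamma_t(1-z^2)},
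$$
which increases strictly with $\gamma_t$. ∎

For $\theta=(\alpha,\rho)$, let $\Psi_\theta(s)=-\log\mathbb E[e^{-sX}]$. Consider a pair $(\theta,s)$ with $0<s\le1$, and put $T=\log(1/s)$. Represent each clone with a positive count by the point $(t,x)$, where $x=sZ_t$. These points form a Poisson process with intensity
$$
\Lambda(dt,dx)=\alpha\rho e^{-\rho t}\,dt\ \mathbb P(sZ_t\in dx),\qquad x>0.
$$
Writing $\Lambda(f)$ for $\int f\,d\Lambda$, define
$$
A=\Lambda(1-e^{-x})=\Psi_\theta(s),\qquad B=\Lambda\big((1-e^{-x})^2\big)=2\Psi_\theta(s)-\Psi_\theta(2s). \tag{2.1}
$$
Note that $A\ge B$. The probability measures $\pi_1=(1-e^{-x})\Lambda/A$ and $\pi_2=(1-e^{-x})^2\Lambda/B$ do not depend on $\alpha$. Put
$$
t_i=\pi_i(t),\qquad \tau_i=t_i-1/\rho,\qquad \Delta=t_2-t_1=-\partial_\rho\log(B/A).
$$
By Lemma 2.1(a), for $i=1,2$,
$$
\mathbb E\big[(1-e^{-sZ_t})^i\big]\asymp\min(1,e^{t-T})^i. \tag{2.2}
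$$

**Lemma 2.2.** *Let $s\to0$ and $\rho\to r$, and put $\kappa=\min(r,2)$.*

(a) *If $r<i$, then $t_i=T+O(1)$. If $r>i$, then $\tau_i\to\beta_i(r)$. If $r=i$, both $t_i$ and $T-t_i$ tend to infinity. If moreover $(\rho-i)T\to y\in\mathbb R$, then $t_i/T\to\vartheta(y)=1/y-1/(e^y-1)$, with $\vartheta(0)=1/2$.*

(b) *If $r<1$ and $\Re w\ge0$, then $\Psi_\theta(ws)/A\to w^r$, and its derivative in $\rho$ tends to $w^r\log w$. In particular $B/A\to2-2^r$ and $\Delta\to2^r\log2/(2-2^r)$.*

(c) *The distribution of $x$ under $\pi_2$ converges weakly to a distribution $\pi_\infty$ on $[0,\infty)$. It has density proportional to $(1-e^{-x})^2x^{-1-r}$ if $r<2$, and is the unit mass at $0$ if $r\ge2$. For $0<a<\kappa$, $\pi_2(x^a)$ remains bounded.*

*Proof.* (a) If $r<i$, (2.2) shows that $t-T$ has uniformly exponential tails under $\pi_i$. If $r>i$, apply dominated convergence to $e^{-\rho t}s^{-i}\mathbb E[(1-e^{-sZ_t})^i]$.

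If $r=i$, (2.2) shows that the density of $t$ tends to $0$ uniformly, and that $\pi_i((t-T)_+)\to0$. Thus $t_i$ and $T-t_i$ diverge. By uniform integrability, $\mathbb E[(1-e^{-sZ_t})^i]\sim s^ie^{it}\mathbb E[W^i]$ uniformly on $[\varepsilon T,(1-\varepsilon)T]$. If $(\rho-i)T\to y$, it follows that $t/T$ converges in distribution, with its mean, to the density proportional to $e^{-yu}$ on $[0,1]$. The mean of that density is $\vartheta(y)$.

(b) Let $f$ be continuous with $|f(x)|\le C\min(1,x)^i$, and assume $r<i$. By dominated convergence,
$$
\frac{\Lambda(f)}{\alpha\rho s^\rho}=\int_{-T}^\infty e^{-\rho u}\,\mathbb E[f(e^uW_{T+u})]\,du\ \longrightarrow\ \mathbb E[W^r]\int_0^\infty f(x)x^{-1-r}dx, \tag{2.3}
$$
and the derivatives in $\rho$ converge as well. Taking $f(x)=1-e^{-wx}$ gives (b).

(c) For $r<2$, use (2.3). For $r\ge2$ and any fixed $R$, (2.2) gives $\pi_2(t>T-R)\to0$, and
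$$
\pi_2(x>\varepsilon,\ t\le T-R)\le C\sup_t\mathbb E[W_t^2;\,W_t>\varepsilon e^R].
$$
This is small for large $R$. The moment bound follows from (2.2) and from
$$
\mathbb E[(sZ_t)^a;\,sZ_t>1]\le C\min(e^{2(t-T)},e^{a(t-T)}).\qquad∎
$$

By Lemmas 2.1(c) and 2.2, there is $s_0>0$ such that
$$
\Delta\ge c\quad\text{and}\quad\tau_1\ge c\qquad\text{for }s\le s_0,\ \rho\in\mathcal R'. \tag{2.4}
$$
If $F$ is exponential, Lemma 2.1(d) gives $\Delta>0$ for every $s$. By compactness, $\Delta\ge c$ then holds for all $s\le1$.

The function $s\mapsto B$ is increasing, and $B/s^2$ is decreasing. The scale adapted to $\theta$ is
$$
s(\theta)=\sup\{s\le1:\ B\le1\}.
$$
It tends to $0$ as $\alpha\to\infty$, uniformly in $\rho$. For fixed $\rho$ and $s=s(\theta)$, (2.2) gives $T\sim L/\kappa$ with $\kappa=\min(\rho,2)$. Moreover
$$
A\to\frac1{2-2^\rho}\ \ (\rho<1),\qquad A\sim\frac{L}{2\log2}\ \ (\rho=1),\qquad A=\alpha^{1-1/\kappa+o(1)}\ \ (\rho>1). \tag{2.5}
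$$
Indeed, for $\rho=1$ the proof of Lemma 2.2 gives $A\sim\alpha sT\,\mathbb EW$ and $B\sim(2\log2)\,\alpha s\,\mathbb EW$. For $\rho>1$, $A\asymp\alpha s$.

Let $\Theta=[\alpha_0,\infty)\times\mathcal R$. Here $\alpha_0>0$ is arbitrary if $F$ is exponential. Otherwise it is taken large enough to ensure $s(\theta)\le s_0/2$ on $\Theta$. Let $B_0>0$ be the infimum over $\Theta$ of $B$ at $s=s(\theta)$.

A pair $(\theta,s)$ is called *tuned* if $\rho\in\mathcal R'$, $B_0/2\le B\le2$, and either $s\le s_0$ or $F$ is exponential. For tuned pairs, $\Delta\ge c$. A sequence of tuned pairs is called *convergent* if either it tends to a tuned pair, or $s\to0$, $\rho\to r$ and $B\to1$. Any sequence $(\theta_n,s(\theta_n))$ with $\theta_n\in\Theta$ has a convergent subsequence.

**Lemma 2.3.** *For tuned pairs, $i=1,2$ and $a\ge1$, $\ \|t-t_i\|_{L^a(\pi_i)}\le C_a\min(t_i,\Delta)$.*

*Proof.* Under a log-concave density, the $L^a$ norm of an affine function is at most $C_a$ times its $L^1$ norm (Borell, 1974). By (2.2), the density of $t$ under $\pi_i$ is within constant factors of a log-concave one, so the same holds under $\pi_i$. In particular $\|t\|_{L^a(\pi_i)}\le C_at_i$.

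If $\rho\ge3/2$, then $t_1\le C$, hence $t_i\le C\Delta$ and we are done. If $\rho\le3/2$, then $t-T$ has bounded moments under $\pi_2$, and
$$
\pi_1(|t-T|)=T-t_1+2\pi_1((t-T)_+)\le\Delta+C\le C\Delta.
$$
It remains to apply the comparison of norms to $t-T$. ∎

## 3. Fisher information

A dot denotes the derivative in a direction $(\dot L,\dot\rho)$ of the parameter space, where $L=\log\alpha$. The scale $s$ is held fixed. Then $\dot\Lambda=\xi\Lambda$, where
$$
\xi(t)=\dot L-\dot\rho\,(t-1/\rho).
$$
We identify the direction with the affine function $\xi$. Let $q_j=\mathbb P(X=j)$, which is positive and smooth in $\theta$. Let $U_\xi=\dot q_X/q_X$ be the score, and $I(\xi)=\mathbb E[U_\xi^2]$. Then
$$
1/J=\max_{\xi\ne0}\ \dot L^2/I(\xi). \tag{3.1}
$$

We shall use $(A,B)$ as coordinates. Since $\dot A=A\xi(t_1)$ and $\dot B=B\xi(t_2)$,
$$
\dot\rho=\frac1\Delta\Big(\frac{\dot A}A-\frac{\dot B}B\Big),\qquad \dot L=\frac1\Delta\Big(\tau_2\frac{\dot A}A-\tau_1\frac{\dot B}B\Big). \tag{3.2}
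$$
Put $\|\xi\|^2=\dot A^2+\dot B^2$. For tuned pairs, Lemma 2.3 gives
$$
|\dot\rho|\le C\|\xi\|/\Delta,\qquad \|\xi\|_{L^a(\pi_i)}\le C_a\|\xi\|. \tag{3.3}
$$

Let $Y=sX-A$ and $f_w(x)=e^{-wx}-1+w(1-e^{-x})$. For $\Re w\ge0$ one has $|f_w(x)|\le C(1+|w|^2)(1-e^{-x})^2$, and
$$
\Phi(w):=\log\mathbb E[e^{-wY}]=\Lambda(f_w),\qquad \dot\Psi(ws)=w\dot A-\Lambda(\xi f_w). \tag{3.4}
$$
The following estimate is proved in the appendix.

**Proposition 3.1.** *For any pair, $\mathbb EU_\xi=0$ and $I(\xi)\le\Lambda(\xi^2)$. For tuned pairs,*
$$
\mathbb E[U_\xi^4]\le C\|\xi\|^4,\qquad\text{and}\qquad |e^{\Phi(\mathrm iu)}|\le C(1+u^2)^{-7}\quad\text{for }|u|\le\pi/s.
$$

**Proposition 3.2.** *Along a convergent sequence of tuned pairs, keep $(\dot A,\dot B)$ fixed. Then $\Phi(w)$ and $\dot\Psi(ws)$ converge for $\Re w\ge0$. The couple $(Y,U_\xi)$ converges in distribution to some $(Y_\infty,U_\infty)$, where $Y_\infty$ has infinite support and $U_\infty$ is a function of $Y_\infty$. Moreover*
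$$
I(\xi)\to Q(\dot A,\dot B)=\mathbb E[U_\infty^2],
$$
*and the quadratic form $Q$ is positive definite. The limits depend only on the limit pair or, if $s\to0$, only on $r$.*

*If $s\to0$, $Q$ is the Fisher information of the family (1.3) with $\kappa=\min(r,2)$, in a direction $(\dot u,\dot v)$ that is an invertible linear function of $(\dot A,\dot B)$:*

- *if $r<1$, $\dot v=\lim\dot\rho$;*
- *if $r=1$, $\dot v=\dot B$, and $\dot u-(2\log2)\dot A$ is proportional to $\dot B$;*
- *if $r>1$, $\dot v=\dot B/\kappa$, and $\dot u$ is proportional to $\dot A+\dot B/(2^\kappa-2)$.*

*Proof.* If the pairs have a limit, each $q_j$ and $\dot q_j$ converges, which gives the convergence in distribution. Assume now that $s\to0$.

The integral of $f_w(x)x^{-1-\kappa}$ over $(0,\infty)$ is $\Gamma(-\kappa)(w^\kappa-w)$ for $\kappa\ne1,2$, and $w\log w$ for $\kappa=1$. Also $f_2=(1-e^{-x})^2$, and $f_w/f_2\to(w^2-w)/2$ at $0$. So Lemma 2.2(c) gives
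$$
\Phi(w)\to\Phi_\infty(w)=\frac{w^\kappa-w}{2^\kappa-2},
$$
to be read as $w\log w/(2\log2)$ if $\kappa=1$. Hence $Y_\infty$ is an affine function of $S_\kappa$. Its slope is $|2^\kappa-2|^{-1/\kappa}$, or $1/(2\log2)$ if $\kappa=1$.

Suppose $r\ge1$. Let $f$ be such that $\tilde f=f/(1-e^{-x})^2$ is continuous on $[0,\infty)$ and $O(1+x^a)$ for some $a<\kappa$. We claim that
$$
\Lambda(\xi f)\to\dot B\,\pi_\infty(\tilde f)\qquad\text{whenever $\dot B$ is fixed and }\dot\rho=O(1/\Delta). \tag{3.5}
$$
By Lemma 2.3, $\xi=\dot B/B-\dot\rho(t-t_2)$ has bounded moments of all orders under $\pi_2$. Hölder's inequality and Lemma 2.2(c) then reduce the claim to bounded $\tilde f$. In that case,
$$
\Lambda(\xi f)=\dot B\,\pi_2(\tilde f)-B\dot\rho\,\mathrm{Cov}_{\pi_2}(t,\tilde f).
$$
If $r<2$, then $\Delta\to\infty$ and the variance of $t$ is bounded. If $r\ge2$, then $\dot\rho^2\,\mathrm{Var}_{\pi_2}(t)$ is bounded and the variance of $\tilde f$ tends to $0$. This proves (3.5).

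By (3.4), (3.5) and Lemma 2.2(b), $\dot\Psi(ws)$ tends to
$$
\dot Aw-\dot B\,\Phi_\infty(w)\quad(r\ge1),\qquad\qquad \dot Aw^r+\frac{\lim\dot\rho}{2-2^r}\,w^r\log w\quad(r<1).
$$
Replace $S_\kappa$ by (1.3) in the expression of $Y_\infty$, and differentiate $-\log\mathbb E[e^{-wY_\infty}]$ in a direction $(\dot u,\dot v)$. The result has the same form, and identifying coefficients gives the stated direction. Let $q_\infty$ be the density of $Y_\infty$, and $\dot q_\infty$ its derivative in that direction.

With $y=sj-A$, Fourier inversion reads
$$
\frac{q_j}s=\frac1{2\pi}\int_{-\pi/s}^{\pi/s}e^{\mathrm iuy+\Phi(\mathrm iu)}du,\qquad
\frac{\dot q_j}s=-\frac1{2\pi}\int_{-\pi/s}^{\pi/s}\dot\Psi(\mathrm ius)\,e^{\mathrm iuy+\Phi(\mathrm iu)}du.
$$
By (3.3) and (3.4), $|\dot\Psi(\mathrm ius)|\le C(1+u^2)$. Proposition 3.1 and dominated convergence yield
$$
\sup_j\Big(|q_j/s-q_\infty(sj-A)|+|\dot q_j/s-\dot q_\infty(sj-A)|\Big)\to0. \tag{3.6}
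$$
The function $\dot q_\infty/q_\infty$ is continuous on the open set $\{q_\infty>0\}$, which carries $Y_\infty$. So the convergence in distribution holds with $U_\infty=(\dot q_\infty/q_\infty)(Y_\infty)$.

In both cases, the bound on fourth moments gives $I(\xi)\to\mathbb E[U_\infty^2]$. It also allows passing to the limit in
$$
\mathbb E[U_\xi\, e^{-wY-\Phi(w)}]=-\dot\Psi(ws). \tag{3.7}
$$
Taking $w=1,2$ shows that $U_\infty=0$ forces $\dot A=\dot B=0$. ∎

*Proof of Theorem 1.1.* Take $s=s(\theta)$, so that $B=1$ for large $\alpha$. By Proposition 3.2, $I(\xi)\sim Q(\dot A,\dot B)$ uniformly in $\xi$. By definition of $K_\kappa$, $\max\dot v^2/Q=1/K_\kappa$.

If $\rho<1$, then $\dot L=\dot A/A+\tau_1\dot\rho$ with $\tau_1\sim T\sim L/\rho$. As a linear form in $(\dot A,\dot B)$, $\dot L/\tau_1$ tends to $\dot v$. So (3.1) gives $J\sim K_\rho/\tau_1^2$, as stated.

In all other cases, $\tau_2/(A\tau_1)\to0$. For fixed $\rho>1$ this follows from (2.4), (2.5) and $\tau_2=O(L)$. For $\rho=1+y/L$, (2.2) gives $T=L+O(1)$ and $A\asymp T$, while $\tau_1\asymp T$. By (3.2), the linear form $\Delta\dot L/\tau_1$ therefore tends to $-\dot B=-\kappa\dot v$, and
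$$
J\sim\frac{K_\kappa}{\kappa^2}\Big(\frac{t_2-t_1}{t_1-1/\rho}\Big)^2. \tag{3.8}
$$
It remains to evaluate $\Delta/\tau_1$ by Lemma 2.2(a).

- For $\rho=1+y/L$, it tends to $(1-\vartheta(y))/\vartheta(y)$.
- For $1<\rho<2$, it is equivalent to $L/(\rho\beta_1)$.
- For $\rho=2$, it is equivalent to $L/(4\beta_1)$.
- For $\rho>2$, it tends to $(\beta_2-\beta_1)/\beta_1$. ∎

If $\rho$ were known, the relevant direction would be $\xi=1$, and the information would be of order $A^2$. By (2.5), not knowing the fitness costs a factor of order $L^2$ for $\rho\le1$, and a power of $\alpha$ for $\rho>1$.

## 4. Generating Function estimators

Let $k\ge2$ be a power of $2$, and $w_j=2j/k$ for $j=1,\dots,k$. For a pair $(\theta,s)$, let $\boldsymbol\Psi_\theta$ be the vector $(\Psi_\theta(w_js))_j$, and $D$ its Jacobian matrix in $(L,\rho)$. The variables $E_j=e^{-w_jsX}/\mathbb E[e^{-w_jsX}]$ have covariance matrix $\Sigma$, with
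$$
\Sigma_{jl}=\exp\big(\Psi_\theta(w_js)+\Psi_\theta(w_ls)-\Psi_\theta((w_j+w_l)s)\big)-1.
$$
Denote by $v_k(\theta)$ the upper left entry of $(D^t\Sigma^{-1}D)^{-1}$ at $s=s(\theta)$.

Given counts $X_1,\dots,X_n$, put $\hat\Psi(s)=-\log\big(\frac1n\sum_ie^{-sX_i}\big)$. The estimator is computed in three steps.

1. Set $\hat s=\sup\{s\le1:\ 2\hat\Psi(s)-\hat\Psi(2s)\le1\}$.
2. Let $\tilde\theta$ be the solution, with $\tilde\rho\in\mathcal R'$, of $\Psi_\theta(w\hat s)=\hat\Psi(w\hat s)$ for $w=1,2$. If there is no unique solution, any value may be returned.
3. With all quantities evaluated at $(\tilde\theta,\hat s)$, and $\hat{\boldsymbol\Psi}=(\hat\Psi(w_j\hat s))_j$, set
$$
\binom{\hat L}{\hat\rho}=\binom{\log\tilde\alpha}{\tilde\rho}+(D^t\Sigma^{-1}D)^{-1}D^t\Sigma^{-1}\big(\hat{\boldsymbol\Psi}-\boldsymbol\Psi_{\tilde\theta}\big),
$$
and let $\hat v_k$ be the upper left entry of $(D^t\Sigma^{-1}D)^{-1}$.

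Step 2 is the estimator of Hamon and Ycart (2012), with $z_1=e^{-2\hat s}$ and $z_2=z_3=e^{-\hat s}$. For $k=2$, step 3 changes nothing. No step requires the probabilities $q_j$.

**Theorem 4.1.** *Let $(\theta_n)$ be any sequence in $\Theta$, and let $\mathcal N$ be a standard normal variable.*

(a) *For fixed $k$ and a sample of size $n$ with parameter $\theta_n$, $\sqrt{n/v_k(\theta_n)}\,(\hat L-\log\alpha_n)$ converges in distribution to $\mathcal N$, and $\hat v_k/v_k(\theta_n)\to1$ in probability.*

(b) *On $\Theta$, $1\le v_kJ\le C$. Moreover $\sup_\Theta v_kJ\to1$ as $k\to\infty$.*

(c) *For any estimators $L_n^*$, and any bounded, continuous, nondecreasing loss $\ell\ge0$,*
$$
\lim_{h\to\infty}\liminf_{n\to\infty}\ \sup_\theta\ \mathbb E_\theta\Big[\ell\big(\sqrt{nJ(\theta_n)}\,|L_n^*-\log\alpha|\big)\Big]\ge\mathbb E[\ell(|\mathcal N|)],
$$
*where the supremum is over the distributions (1.1) within Hellinger distance $h/\sqrt n$ of that with parameter $\theta_n$.*

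Since the sequence is arbitrary, the usual confidence intervals based on $\hat v_k$ have their nominal asymptotic level uniformly on $\Theta$. The proof requires a uniform control of the coordinates $\eta=(A,B)$.

**Lemma 4.2.** *There is $\varepsilon_0>0$ with the following property. Let $\theta\in\Theta$ and $s\le1$, with $|s/s(\theta)-1|\le\varepsilon_0$. At scale $s$, the map $\theta'\mapsto\eta$ is one-to-one on $(0,\infty)\times\mathcal R'$. Its image contains the disc of radius $\varepsilon_0$ around $\eta(\theta)$, and the corresponding pairs are tuned. On this disc, the first two derivatives of $\boldsymbol\Psi$ in $\eta$ are bounded, and the gradient $G$ of $L$ in $\eta$ satisfies*
$$
|G(\eta')-G(\eta)|\le C|\eta'-\eta|\,|G(\eta)|.
$$

*Proof.* The quantity $\log(B/A)$ depends only on $\rho$, with derivative $-\Delta\le-c$. Also $A$ is proportional to $\alpha$, and $A\ge B\ge c$. This gives the assertions on the map. The first derivatives are bounded by (3.3) and (3.4).

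Move along a straight line in $\eta$ at unit speed. Then $\ddot\Lambda=(\xi^2+\dot\xi)\Lambda$, where $\dot\xi$ is again affine in $t$. The equations $\ddot A=\ddot B=0$ give
$$
\dot\xi(t_i)=-\pi_i(\xi^2)=O(1).
$$
So $\dot\xi$ has slope $O(1/\Delta)$, and $\pi_2(|\dot\xi|)\le C$ by Lemma 2.3. Therefore $\ddot\Psi(ws)=-\Lambda((\xi^2+\dot\xi)f_w)$ is bounded.

Next,
$$
\ddot L=\dot\xi(1/\rho)+\frac{\dot\rho^2}{\rho^2}=\frac{\tau_1\pi_2(\xi^2)-\tau_2\pi_1(\xi^2)}\Delta+\frac{\dot\rho^2}{\rho^2}.
$$
By Lemma 2.3, $\pi_1(\xi^2)\le C(A^{-2}+\min(1,t_1/\Delta)^2)$. Since $|\tau_2|\le|\tau_1|+\Delta$, we get
$$
|\ddot L|\le\frac C\Delta\Big(\frac{|\tau_2|}A+|\tau_1|+1\Big),\qquad\text{whereas by (3.2)}\qquad |G|\asymp\frac1\Delta\Big(\frac{|\tau_2|}A+|\tau_1|\Big).
$$
The last bracket is bounded below. For $s\le s_0$ this is (2.4). For $s>s_0$, $A$ is bounded and $|\tau_1|+|\tau_2|\ge\Delta\ge c$. Hence the Hessian of $L$ is $O(|G|)$, and Gronwall's lemma concludes. ∎

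*Proof of Theorem 4.1.* Write $s=s(\theta_n)$. Each limit below may be proved along subsequences, so we assume that $(\theta_n,s)$ is convergent.

(a) By (3.4), $\Phi$ is bounded on bounded subsets of $[0,\infty)$. For $w,w'\in[1/k,3]$,
$$
|e^{-wY}-e^{-w'Y}|\le C|w-w'|(1+e^{-4Y}).
$$
By Lyapunov's theorem, Kolmogorov's tightness criterion and the delta method, the process $w\mapsto\sqrt n\,(\hat\Psi(ws)-\Psi_{\theta_n}(ws))$ converges in $C[1/k,3]$ to a centered Gaussian process.

The function $w\mapsto2\hat\Psi(ws)-\hat\Psi(2ws)$ is nondecreasing, because $\hat\Psi$ is concave. Near $w=1$ it converges in probability to $\Phi_\infty(2w)-2\Phi_\infty(w)$, where $\Phi_\infty=\lim\Phi$. This limit is strictly increasing. Hence $\hat s/s\to1$ in probability. At scale $\hat s$, the vector
$$
\epsilon_n=\sqrt n\,(\hat{\boldsymbol\Psi}-\boldsymbol\Psi_{\theta_n})
$$
is therefore asymptotically centered normal, with covariance $\Sigma_\infty=\lim\Sigma$. This matrix is invertible since $Y_\infty$ has infinite support.

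By Lemma 4.2, $\tilde\theta$ exists with probability tending to one, and $\tilde\eta-\eta=O_P(n^{-1/2})$ at scale $\hat s$. From now on, let $D$ be the Jacobian in $\eta$. The correction added to $\log\tilde\alpha$ becomes $G^t(D^t\Sigma^{-1}D)^{-1}D^t\Sigma^{-1}(\hat{\boldsymbol\Psi}-\boldsymbol\Psi_{\tilde\theta})$, and $\hat v_k=G^t(D^t\Sigma^{-1}D)^{-1}G$.

By Proposition 3.2, the matrices $D$ and $\Sigma$ at $(\tilde\theta,\hat s)$ converge in probability to the same limits as at $(\theta_n,s)$. The limit of $D$ has rank two, because its rows for $w=1,2$ are $(1,0)$ and $(2,-1)$. Lemma 4.2 gives
$$
\hat{\boldsymbol\Psi}-\boldsymbol\Psi_{\tilde\theta}=\frac{\epsilon_n}{\sqrt n}-D(\tilde\eta-\eta)+O_P\Big(\frac1n\Big),\qquad \log\frac{\tilde\alpha}{\alpha_n}=G^t(\tilde\eta-\eta)+O_P\Big(\frac{|G|}n\Big).
$$
The terms in $\tilde\eta-\eta$ cancel, leaving
$$
\sqrt n\,(\hat L-\log\alpha_n)=G^t(D^t\Sigma^{-1}D)^{-1}D^t\Sigma^{-1}\epsilon_n+o_P(|G|).
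$$

It remains to check that $G=G_n+o_P(|G_n|)$, where $G_n$ is the deterministic gradient at $(\theta_n,s)$. The passage from $\tilde\theta$ to $\theta_n$ is covered by Lemma 4.2. By (3.3) and (3.4), $\dot\Psi(ws)$ is Lipschitz in $w\in[1/2,3]$ with constant $C\|\xi\|$. So the Jacobian at $\theta_n$ of the change of coordinates from scale $s$ to scale $\hat s$ tends to the identity. This proves (a).

(b) By (3.7), $I_k(\xi)=\dot{\boldsymbol\Psi}^t\Sigma^{-1}\dot{\boldsymbol\Psi}$ is the squared norm of the projection of $U_\xi$ on the span of $1,E_1,\dots,E_k$. It increases with $k$, and $v_k=\max\dot L^2/I_k(\xi)$. Hence
$$
1\le v_kJ\le\max_\xi I(\xi)/I_k(\xi).
$$
Along a convergent sequence, $I_k$ tends to the analogous form $Q_k$ for $(Y_\infty,U_\infty)$. Since $Q_2$ is positive definite, the maximum is bounded on $\Theta$.

Suppose that a square integrable function $V$ of $Y_\infty$ is orthogonal to $e^{-wY_\infty}$ for all dyadic $w\in(0,2]$. The function $\mathbb E[Ve^{-wY_\infty}]$ is analytic for $\Re w>0$ and continuous up to the imaginary axis. So it vanishes on that axis, and $V=0$. Therefore $Q_k\uparrow Q$. By monotonicity in $k$, $\max I/I_{k_n}\to1$ along every convergent sequence whenever $k_n\to\infty$. This proves
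$$
\lim_{k\to\infty}\ \sup_\Theta\ \max_\xi\ I(\xi)/I_k(\xi)=1. \tag{4.1}
$$

(c) Let $\xi_n$ attain the maximum in (3.1), normalized by $I(\xi_n)=1$ and $\dot L=J^{-1/2}$. By Proposition 3.2, $\|\xi_n\|\asymp1$ and $|G_n|\asymp J^{-1/2}$. Let $\theta_{n,u}$ have coordinates $\eta(\theta_n)+u(\dot A,\dot B)/\sqrt n$ at scale $s$. By Lemma 4.2, uniformly for bounded $u$,
$$
\sqrt{nJ(\theta_n)}\,(\log\alpha_{n,u}-\log\alpha_n)\to u. \tag{4.2}
$$

We claim that the vector $(\dot q_j/\sqrt{q_j})_j$ varies by $o(1)$ in $\ell^2$ along this segment. Suppose $s\to0$, and extract a subsequence along which $(\dot A,\dot B)$ converges. Consider the step function $y\mapsto\dot q_j/\sqrt{sq_j}$, with $j=\lfloor(y+A)/s\rfloor$ and $A$ taken at $\theta_n$, extended by $0$ for $j<0$. For any choice of points on the segments, (3.6) shows that it converges to $\dot q_\infty/\sqrt{q_\infty}$ on $\{q_\infty>0\}$. The $L^2$ norms converge too, so the convergence holds in $L^2$, which proves the claim. If the pairs have a limit, the same argument applies directly in $\ell^2$.

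Let $1+\varsigma$ be the square root of the likelihood ratio of $\theta_{n,u}$ to $\theta_n$, for one count. The claim gives $\mathbb E[(\sqrt n\,\varsigma-uU_{\xi_n}/2)^2]\to0$. Also $\mathbb E\varsigma=-\mathbb E\varsigma^2/2$, and $\mathbb EU_{\xi_n}^4\le C$. Hence the log-likelihood ratio of the sample is
$$
2\sum_{i}\log(1+\varsigma_i)=\frac u{\sqrt n}\sum_{i}U_{\xi_n}(X_i)-\frac{u^2}2+o_P(1),
$$
where the normalized sum converges to $\mathcal N$. The experiments indexed by $u$ thus converge to the observation of $u+\mathcal N$, and the Hellinger distances are $O(|u|/\sqrt n)$. In view of (4.2), (c) follows from the Hájek-Le Cam asymptotic minimax theorem (Le Cam and Yang, 2000). ∎

The scale $s(\theta)$ is the inverse of the dispersion of the counts, whereas their quantiles are of order $A/s(\theta)$. The distinction matters as soon as $A$ is unbounded.

**Proposition 4.3.** *Fix $1\le\rho<2$ and distinct $z_1,\dots,z_k\in(0,1)$. Let $b$ be a quantile of fixed order of $X$. Consider consistent estimators of $\log\alpha$ that are smooth functions of the empirical generating function at the points $z_j^{1/b}$. Their best asymptotic efficiency tends to $0$ as $\alpha\to\infty$.*

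*Proof.* By the delta method and the Gauss-Markov theorem, it suffices to show that $\dot{\boldsymbol\Psi}^t\Sigma^{-1}\dot{\boldsymbol\Psi}=o(\|\xi\|^2)$, where $\boldsymbol\Psi$ and $\Sigma$ are computed at these points and $\|\xi\|$ at $s=s(\theta)$.

Since $Y$ is tight and $A\to\infty$, one has $b\sim A/s$. By (2.2), the value $B'$ of $B$ at scale $1/b$ is of order $A^{-\rho}$. By Lemma 2.2(c) at that scale, $\Sigma/B'$ tends to a positive definite matrix.

Choose $a\in(\rho/2,1)$. For $w\le1$, $|f_w(x)|\le2w^a\min(x^2,x^a)$. By (3.3), (3.4), Lemma 2.2(c) and Hölder's inequality, $|\dot\Psi(ws)|\le Cw^a\|\xi\|$. The points used correspond to $w=O(1/A)$. So the quadratic form is $O(A^{\rho-2a})\|\xi\|^2$. ∎

## 5. Optimal designs

*Proof of Theorem 1.2.* Put $\chi(t)=1/\rho-t$ and $\xi_b=1+b\chi$. Denote by $|\xi|_{\alpha'}$ the square root of $I(\xi)$ at $(\alpha',\rho)$, so that $I_{\alpha'}(b)=|\xi_b|^2_{\alpha'}$. Each size is considered at its own scale $s(\alpha',\rho)$. By Proposition 3.1,
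$$
I_{\alpha'}(b)\le C\alpha'(1+b^2). \tag{5.1}
$$

*Upper bound for $\rho\ne1$.* Let $\xi_*=\xi_0$ if $\rho<1$, and $\xi_*=\xi_{1/\beta_1}$ if $\rho>1$. Clearly
$$
J^*(\alpha,\rho)\le\sup_{\alpha'\le\alpha}|\xi_*|^2_{\alpha'}.
$$
Let $\alpha'\to\infty$. If $\rho<1$, then $(\dot A,\dot B)=(A,1)$ converges, so $|\xi_*|_{\alpha'}$ has a finite limit.

If $\rho>1$, the direction $\xi_*$ leaves the mean $\alpha'm_1$ unchanged, that is $\Lambda(\xi_*x)=0$. Moreover $\dot B=1-\tau_2/\beta_1\sim-\Delta/\beta_1$. Apply (3.5) to the direction $\xi_*/\dot B$ and to $f(x)=e^{-x}-1+x$. This gives
$$
\dot A/\dot B=-\Lambda(\xi_*f)/\dot B\ \longrightarrow\ -1/(2^\kappa-2).
$$
In the limit $\dot u=0$, so Proposition 3.2 and (3.8) yield
$$
|\xi_*|^2_{\alpha'}\sim\frac{i_{22}\,\Delta^2}{\kappa^2\beta_1^2}\sim\frac{i_{22}}{K_\kappa}\,J(\alpha',\rho).
$$
Together with (5.1) and Theorem 1.1, this proves the upper bounds, and the finiteness of the two suprema.

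*Lower bound for $\rho\ne1$.* Give weight $\varepsilon$ to $\alpha$ and weight $1-\varepsilon$ to $\alpha'$. Take $\alpha'=\alpha^{1-\varepsilon}$ if $1<\rho\le2$. Otherwise take any fixed $\alpha'$ with $|\xi_*|_{\alpha'}>0$.

By Proposition 3.2, $|\chi|_\alpha\asymp A\tau_1+\tau_2$. This is of order $L$ if $\rho<1$, and equal to $\alpha^{1-1/\kappa+o(1)}$ if $\rho>1$. So in every case
$$
|\chi|_{\alpha'}=o(|\chi|_\alpha),\qquad |\xi_*|_\alpha=O(|\xi_*|_{\alpha'}).
$$
Let $\xi_*+d\chi$ be the minimizing direction for this design. Comparison with $d=0$ gives
$$
\varepsilon|\xi_*+d\chi|_\alpha^2\le\varepsilon|\xi_*|_\alpha^2+|\xi_*|^2_{\alpha'}.
$$
Hence $|d|\,|\chi|_\alpha=O(|\xi_*|_{\alpha'})$, and so $|d|\,|\chi|_{\alpha'}=o(|\xi_*|_{\alpha'})$. The information of the design is therefore at least $(1-\varepsilon-o(1))|\xi_*|_{\alpha'}^2$. It remains to let $\varepsilon\to0$, and to take the supremum over $\alpha'$ when it is fixed.

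*The neutral case.* Put $b=2\gamma/L$ and $y=(\log^+\alpha')/L\in[0,1]$. As $\alpha'\to\infty$, Lemma 2.2(a) and (2.5) give
$$
A\sim\frac{\log\alpha'}{2\log2},\qquad\tau_1\sim\frac{\log\alpha'}2,\qquad\tau_2\sim\log\alpha'.
$$
For the direction $\xi_b$, one has $\dot A=A(1-b\tau_1)$ and $\dot B=1-b\tau_2=O(1+|\gamma|)$. Use Proposition 3.2 for large $\alpha'$, and (5.1) for bounded $\alpha'$. As $\alpha\to\infty$, uniformly in $\alpha'\le\alpha$ and in $\gamma$,
$$
L^{-2}I_{\alpha'}(b)=i_{11}(y-\gamma y^2)^2+o(1+\gamma^2).
$$

The problem is reduced to estimating the slope at $0$ in a quadratic regression without intercept on $[0,1]$. That design problem is classical (Elfving, 1952; Dette, Melas and Shpilev, 2020), and its solution is quickly checked. For $\gamma_*=(1+\sqrt2)/2$,
$$
|y-\gamma_*y^2|\le\frac{\sqrt2-1}2\quad\text{on }[0,1],
$$
which gives the upper bound. Equality holds at $y=\sqrt2-1$ and at $y=1$, with opposite signs. With weights $(2+\sqrt2)/4$ and $(2-\sqrt2)/4$ at these points, $\int y^2(y-\gamma_*y^2)\,d\omega=0$. Thus $\gamma_*$ minimizes $\int(y-\gamma y^2)^2d\omega$, and this design attains the bound. ∎

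Large cultures produce more mutants than can be counted on a plate. Most of them may be discarded.

**Proposition 5.1.** *Let $\alpha\to\infty$ with $\rho\in\mathcal R$, and $s=s(\theta)$. Let $X'$ be obtained by keeping each of the $X$ mutants with a known probability $\varepsilon$. If $\varepsilon/(sA)\to\infty$, the Fisher information of $X'$ is equivalent to that of $X$, uniformly in the direction.*

*Proof.* Thinning cannot increase the information. For the converse, put $u_j=1-e^{-w_js}$ and
$$
E_j'=(1-u_j/\varepsilon)^{X'}/\,\mathbb E[e^{-w_jsX}].
$$
Then $\mathbb E[E_j'\mid X]=E_j$, so $E_j'$ and $E_j$ have the same covariance with the score. Moreover
$$
\mathbb E\big[(1-u_j/\varepsilon)^{X'}(1-u_l/\varepsilon)^{X'}\mid X\big]=(1-u_j-u_l+u_ju_l/\varepsilon)^X=e^{-wsX},
$$
with $w=w_j+w_l+O(s/\varepsilon)$. Since $\partial_w\Psi_\theta(ws)=O(A)$ and $As/\varepsilon\to0$, the covariance matrix of $(E_j')$ is $\Sigma+o(1)$. Projecting the score of $X'$ on these variables shows that its information is at least $(1-o(1))I_k(\xi)$. We conclude by (4.1). ∎

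The diluted counts are of order $\varepsilon A/s$, so the condition says that they are large compared to $A^2$. For neutral mutations, counts large compared to $(\log\alpha)^2$ retain all the information.

These results have the following limits. They concern the distribution (1.1), which describes a real culture only when mutants are a small fraction of the cells. The clone model must be known, and constant division times are not covered. As usual in nonlinear models, the optimal designs depend on the unknown parameters, so a pilot estimate is needed. Finally, the equivalents are in terms of $\log\alpha$, and we have not assessed their numerical accuracy for moderate $\alpha$.

## Appendix A. Proof of Proposition 3.1

For a probability $q$ on $\mathbb N$ and a signed measure $\mu\ll q$, let $\|\mu\|_q$ be the norm of $d\mu/dq$ in $L^4(q)$. The density of $\mu*\mu'$ with respect to $q*q'$ is the conditional expectation, given the sum of two independent variables, of the product of the two densities. Hence
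$$
\|\mu*\mu'\|_{q*q'}\le\|\mu\|_q\,\|\mu'\|_{q'}. \tag{A.1}
$$
Let $\mathbf 1_j$ be the unit mass at $j$, $\nabla=\mathbf 1_1-\mathbf 1_0$, and $\lambda_j=\alpha p_j$. Differentiating (1.1) gives
$$
\dot q=\sum_{j\ge1}\dot\lambda_j\,(\mathbf 1_j-\mathbf 1_0)*q. \tag{A.2}
$$

**Large clones.** Restrict the sum (A.2) to $j>a/s$. By the Mecke formula, its density with respect to $q$ is the conditional expectation, given $X$, of the centered sum of $\xi(t)$ over the clones with $x>a$. With $a=0$, this gives $\mathbb EU_\xi=0$ and $I(\xi)\le\Lambda(\xi^2)$.

For $a>0$ and tuned pairs, (3.3) bounds the fourth moment of the centered sum:
$$
\Lambda(\xi^4;\,x>a)+3\Lambda(\xi^2;\,x>a)^2\le C_a\|\xi\|^4. \tag{A.3}
$$
If $\alpha$ is bounded, then $B\ge B_0/2$ and (2.2) force $s\ge c$. In that case (A.3) with $a=c/2$ covers all clones, and the bound on $e^{\Phi}$ is trivial. So we may assume that $\alpha$ is large. We use (A.3) with $a=1$, and it remains to treat the terms $j\le1/s$.

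**A smooth convolution factor.** Let $n_0=\lfloor\varepsilon\alpha\rfloor\ge1$, where $\varepsilon$ is a small constant. For $l=1,\dots,n_0$, put $\mu_l=(n_0/l)^{1/\rho}\ge1$. Let $V_l$ be independent negative binomial variables, with generating functions $(1+\mu_l(1-z))^{-5}$. Denote by $\nu$ the distribution of $V=\sum_lV_l$.

The variable $V_l$ is compound Poisson, with weight $5a_l^j/j$ at $j$, where $a_l=\mu_l/(1+\mu_l)\le e^{-1/(2\mu_l)}$. Now
$$
\sum_la_l^j\le\int_0^\infty\exp\Big(-\frac j2\Big(\frac u{n_0}\Big)^{1/\rho}\Big)du=n_0\,\Gamma(\rho+1)\,(2/j)^\rho.
$$
By Lemma 2.1(b), $\varepsilon$ can be chosen so that $15\sum_la_l^j/j\le\lambda_j$ for all $j$. Therefore, for some probability $q'$,
$$
q=\nu*\nu*\nu*q'. \tag{A.4}
$$

Put $\sigma^2=\sum_l\mu_l^2$. By (2.2) and the change of variable $u=n_0e^{-\rho t}$,
$$
B\le C\int_0^{n_0}\min\big(1,s(n_0/u)^{1/\rho}\big)^2du\le C\int_0^1\min\big(1,s\sigma u^{-1/\rho}\big)^2du+Cs^2\sigma^2.
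$$
The right-hand side tends to $0$ with $s\sigma$. Since $B\ge B_0/2$, we get $\sigma\ge c/s$.

As $|1+\mu(1-e^{\mathrm iv})|^2\ge1+2\mu^2(1-\cos v)$, (A.4) gives, for $|u|\le\pi/s$,
$$
|e^{\Phi(\mathrm iu)}|\le\big(1+2\sigma^2(1-\cos us)\big)^{-15/2}\le C(1+u^2)^{-7}.
$$

**Shifts and differences of $\nu$.** The ratio $\mathbb P(V_l=j-1)/\mathbb P(V_l=j)$, evaluated at $j=V_l$, equals $1+R_l$, with
$$
R_l=\frac{V_l-4\mu_l}{\mu_l(V_l+4)}.
$$
This variable is centered, at most $1/\mu_l$, and at least $-4/(V_l+4)$. Moreover
$$
\mathbb E[(V_l+4)^{-4}]\le\mathbb E\Big[\frac1{(V_l+1)\cdots(V_l+4)}\Big]=\frac{(1+\mu_l)^{-4}}{24},
$$
so that $\mathbb E[R_l^4]\le C\mu_l^{-4}$.

Let $\bar R=\sum_l(\mu_l^2/\sigma^2)R_l$. By independence, $\mathbb E[\bar R^4]\le C\sigma^{-4}$. The summands of $\sigma\bar R$ are centered and at most $1$, and their variances have a bounded sum. Bennett's inequality gives $\mathbb E[e^{a\sigma\bar R}]\le\exp(C(e^a-1-a))$ for $a\ge0$.

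For every $l$, $\nu_{j-1}/\nu_j=1+\mathbb E[R_l\mid V=j]$. Averaging over $l$,
$$
\nu_{j-1}/\nu_j=1+\mathbb E[\bar R\mid V=j].
$$
Hence $\|\nabla*\nu\|_\nu\le C/\sigma\le Cs$.

The sequence $\nu$ is log-concave, being a convolution of geometric distributions. So
$$
\nu_{j-m}/\nu_j\le(\nu_{j-1}/\nu_j)^m\le\exp\big(m\,\mathbb E[\bar R\mid V=j]\big).
$$
By Jensen's inequality, $\|\mathbf 1_m*\nu\|_\nu^4\le\mathbb E[e^{4m\bar R}]\le C$ for $0\le m\le1/s$. Assigning one operation to each factor of (A.4), and using (A.1), we obtain
$$
\|\nabla*q\|_q\le Cs,\qquad\|\mathbf 1_m*\nabla*\nabla*q\|_q\le Cs^2\quad(0\le m\le1/s). \tag{A.5}
$$

**Small clones.** The discrete Taylor formula reads
$$
\mathbf 1_j-\mathbf 1_0=j\nabla+\sum_{m=0}^{j-2}(j-1-m)\,\mathbf 1_m*\nabla*\nabla.
$$
By (A.5), the part of (A.2) with $j\le1/s$ has norm at most
$$
C\,|\Lambda(\xi x;\,x\le1)|+C\,\Lambda(|\xi|x^2;\,x\le1).
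$$
The function equal to $x$ on $(0,1]$ and to $0$ elsewhere differs from $1-e^{-x}$ by at most $C(1-e^{-x})^2$. So this bound is at most $C|\dot A|+CB\,\pi_2(|\xi|)$, which is at most $C\|\xi\|$ by (3.3). Together with (A.3), this proves $\mathbb E[U_\xi^4]=\|\dot q\|_q^4\le C\|\xi\|^4$. ∎
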